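# A Short Proof that the Intersection of a Half-Line with a Polymatroid Can Be Found in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Summary.** Fonlupt and Skoda showed that the intersection of a half-line from the origin with a polymatroid on $n$ elements can be computed combinatorially in time $O(n^8+\gamma n^7)$, where $\gamma$ is the cost of an oracle call. We give a short self-contained proof, using a different algorithm that runs in time $O(n^7+\gamma n^6)$. It projects the polymatroid along the half-line and then uses Orlin's labelings. After the projection a single kind of step suffices, and a direct count bounds the number of steps by $2n^4$. At most $n$ runs solve the associated parametric linear program. This gives the strength of a polymatroid, and a minimizer of any submodular function, in time $O(n^8+\gamma n^7)$.

**Key words:** Polymatroid, submodular function, line search, strongly polynomial algorithm, parametric linear programming, strength.

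## 1 Introduction

Let $N=\{1,\dots,n\}$, and write $x(T)=\sum_{j\in T}x_j$ for $x\in\mathbb R^N$ and $T\subseteq N$. Throughout, $f:2^N\to\mathbb R$ is normalized ($f(\emptyset)=0$), monotone and submodular. The last two conditions mean that the marginal value
$$f(j\mid S)=f(S\cup\{j\})-f(S)\qquad(j\notin S)$$
is non-negative and does not increase when $S$ grows. An oracle evaluates $f$ in time $\gamma$. The polymatroid of $f$ is
$$P(f)=\{x\in\mathbb R^N : x\ge0,\ x(T)\le f(T)\text{ for all }T\subseteq N\}.$$
Given a direction $u\ne0$, the *Intersection Problem* asks for
$$\lambda_{\max}=\max\{\lambda\ge0:\lambda u\in P(f)\}.\tag{$P$}$$
For $u\ge 0$, its parametric version asks for the function
$$z(\lambda)=\max\{x(N):x\in P(f),\ x\le\lambda u\},\qquad\lambda\ge0.\tag{$P_\lambda$}$$

The main result of Fonlupt and Skoda [8] is that both problems have strongly polynomial combinatorial algorithms with running time $O(n^8+\gamma n^7)$. We prove this result with a simpler algorithm in place of theirs, and save a factor $n$ for $(P)$. The only tool used without proof is Gaussian elimination.

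Polymatroids and their greedy vectors are due to Edmonds [5], and Cunningham [2] introduced convex combinations of greedy vectors into submodular function minimization. The first strongly polynomial combinatorial algorithms for that problem are those of Schrijver [16] and of Iwata, Fleischer and Fujishige [11]. Fleischer and Iwata [7] gave a push-relabel and parametric version of the former. Orlin [15] reached $O(n^6+\gamma n^5)$, and Nagano [14] extended this bound to $(P_\lambda)$.

One can also solve $(P)$ by $O(n)$ calls to any minimization algorithm; see Gupta and Zhu [10] for an account. Simple candidates are the algorithms of Iwata and Orlin [12], of Dadush, Végh and Zambelli [3], and of Kamiyama [13]. A much faster one is due to Ene and Nguyen [6]. These four become strongly polynomial through an outer loop, which collects implications between elements by means of numerical estimates. Several of these routes are faster than ours. Our aim is a short proof.

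The closest earlier works are [8] and [15]. From Fonlupt and Skoda we take the idea of keeping the current point on the half-line, inside the polymatroid itself. From Orlin we take the integer labelings and their unit increments, the choice of the labeling to increment, the sign pattern of the resulting matrix, and the use of a gap in the labels. His algorithm also takes $O(n^4)$ iterations.

Our contribution is to combine the two by projecting along $u$, after which much of each becomes unnecessary. The projected point is always $0$, so every step solves a homogeneous system, as in the singular case of Orlin's step.

* Compared with [8], there is no exchange graph, no shortest path computation, and no renaming of elements to make a matrix triangular.
* Compared with [14, 15], elements are not classified by the signs of a current base, and no validity condition ties labels to these signs. No element is deleted and no parameter is updated during a run.

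Section 2 contains three elementary lemmas. Section 3 describes the algorithm and proves the main theorem. Section 4 treats $(P_\lambda)$ and its two applications, and Section 5 concludes.

## 2 Preliminaries

**1.** If $u$ has a negative coordinate, then $\lambda_{\max}=0$. If $u_j=0$, both problems force $x_j=0$, and by monotonicity $j$ can be deleted. As in [8], we therefore assume $u>0$. Then
$$\lambda_{\max}=\min\{f(T)/u(T):\emptyset\ne T\subseteq N\}.\tag{1}$$

**2.** A *labeling* is a vector $d\in\mathbb Z_{\ge0}^N$. List the elements of $N$ by decreasing label, breaking ties by increasing index, and let $Q_j^d$ be the set of elements listed before $j$. The *greedy vector* $a^d$ is given by
$$a^d_j=f(j\mid Q^d_j)\ \text{ if }d_j>0,\qquad a^d_j=0\ \text{ if }d_j=0.$$
Its projection along $u$ onto the hyperplane $x(N)=0$ is
$$g(d)=a^d-\frac{a^d(N)}{u(N)}\,u.$$
We write $e_j$ for the $j$th unit vector.

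**Lemma 1.** *Let $d$ be a labeling.*

*(a) $a^d\in P(f)$.*

*(b) If $h\ge0$ and $T=\{j:d_j>h\}$, then $a^d(T)=f(T)$.*

*(c) If $i\ne j$, then $g_i(d+e_j)\le g_i(d)$.*

*Proof:* Clearly $a^d\ge0$. For every $T\subseteq N$,
$$a^d(T)\le\sum_{j\in T}f(j\mid Q_j^d\cap T)=f(T),$$
since the sum telescopes. For the set $T$ of (b), each $j\in T$ has $d_j>0$ and $Q^d_j\subseteq T$, so equality holds. This proves (a) and (b).

Raising $d_j$ leaves $d_i$ unchanged and can only add $j$ to $Q_i^d$, so $a^d_i$ does not increase. By (b), $a^d(N)=f(\{k:d_k>0\})$, which does not decrease. This proves (c). ∎

**3.** The next lemma is the existence of a stationary distribution for a finite Markov chain. We recall the classical proof.

**Lemma 2.** *Let $B$ be an $n\times n$ matrix with zero column sums and non-positive off-diagonal entries. A vector $\mu\ge0$ with $\mu\ne0$ and $B\mu=0$ exists and can be found in time $O(n^3)$.*

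*Proof:* The rows of $B$ add up to zero, so Gaussian elimination finds $\nu\ne0$ with $B\nu=0$. Put $\mu_j=|\nu_j|$. Since $B_{ii}\ge0$,
$$B_{ii}\mu_i=\Big|\sum_{j\ne i}B_{ij}\nu_j\Big|\le-\sum_{j\ne i}B_{ij}\mu_j .$$
Thus $B\mu\le0$. The coordinates of $B\mu$ add up to zero, so $B\mu=0$. ∎

**4.** A finite set $D$ of labelings, with weights $\alpha_d>0$, is *balanced* if
$$\sum_{d\in D}\alpha_d=1,\qquad\sum_{d\in D}\alpha_d\,g(d)=0.\tag{2}$$
It is *reduced* if the vectors $g(d)$, $d\in D$, are affinely independent. In that case (2) determines the weights, and $|D|\le n$ because these vectors lie in a hyperplane. We need Carathéodory's theorem in its usual algorithmic form.

**Lemma 3.** *Given a balanced set of at most $2n$ labelings and their vectors $g(d)$, a reduced balanced subset and its weights can be found in time $O(n^3)$.*

*Proof:* Compute a basis of the space of vectors $\beta\in\mathbb R^D$ with $\sum\beta_d=0$ and $\sum\beta_dg(d)=0$. While the basis has a member $\beta$, choose $d$ minimizing $\alpha_d/\beta_d$ subject to $\beta_d>0$. Subtract multiples of $\beta$ from $\alpha$ and from the other basis vectors so that their $d$-coordinates vanish, then discard $\beta$ and $d$. This preserves (2) and $\alpha\ge0$, and leaves a basis of the corresponding space for $D\setminus\{d\}$. There are at most $2n$ such pivots, each costing $O(n^2)$. Finally, discard the labelings of weight zero. ∎

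## 3 The Label Algorithm

A balanced set solves $(P)$ as soon as it lies in a unit cube far enough from the origin.

**Proposition 1.** *Let $D\subseteq m+\{0,1\}^N$ be balanced, where $m$ is a labeling with $\max_j m_j=n$. Then some $h\in\{0,\dots,n-1\}$ is not a coordinate of $m$. For any such $h$, the set $T=\{j:m_j>h\}$ is non-empty and $\lambda_{\max}=f(T)/u(T)$.*

*Proof:* One coordinate of $m$ equals $n$, and the other $n-1$ cannot take all the values $0,\dots,n-1$. So $h$ exists and $T\neq\emptyset$.

If $j\notin T$, then $m_j\le h-1$. Hence $T=\{j:d_j>h\}$ for every $d\in D$. By Lemma 1, the point $x=\sum\alpha_da^d$ lies in $P(f)$ and satisfies $x(T)=f(T)$. By (2), $x=\lambda u$ for some $\lambda\ge0$. Thus $f(T)/u(T)=\lambda\le\lambda_{\max}$, and (1) gives equality. ∎

It is therefore enough to raise labels while keeping $D$ balanced and inside a unit cube. To decide where the label of $j$ is raised, we use the *key*
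$$\kappa_j(d)=n\,d_j+d(N).$$

**LABEL ALGORITHM**

**Input:** An oracle for $f$ and a direction $u>0$.

**Output:** $\lambda_{\max}$ and a set $T$ attaining the minimum in (1).

**step 1.** Set $D:=\{0\}$, with weight $1$.

**step 2.** Set $m_j:=\min\{d_j:d\in D\}$ for each $j$. If $\max_jm_j=n$, return the set $T$ of Proposition 1 and $f(T)/u(T)$.

**step 3.** For each $j$, choose $p^j\in D$ minimizing $\kappa_j$. Call it the *leader* of $j$.

**step 4.** Let $B$ be the matrix whose $j$th column is $g(p^j+e_j)-g(p^j)$. Find $\mu$ as in Lemma 2.

**step 5.** For $d\in D$ set $w_d:=\sum_{j:\,p^j=d}\mu_j$, and set $\varepsilon:=\min\{\alpha_d/w_d:w_d>0\}$. For all $j$ simultaneously, move weight $\varepsilon\mu_j$ from $p^j$ to $p^j+e_j$. Let $D$ be the set of labelings that now have positive weight.

**step 6.** Reduce $D$ by Lemma 3 and go to step 2.

The initial set is balanced and reduced, since $g(0)=0$. Lemma 2 applies in step 4, by Lemma 1(c) and because each $g(d)$ has coordinate sum zero. Step 5 keeps the weights non-negative with sum $1$, changes $\sum\alpha_dg(d)$ by $\varepsilon B\mu=0$, and adds at most $n$ labelings. So Lemma 3 applies, and $D$ is balanced and reduced whenever step 2 is reached.

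An *iteration* is one pass through steps 2 to 6. It computes at most $2n$ greedy vectors and uses Lemmas 2 and 3 once each, so it takes time $O(n^3+\gamma n^2)$. Three claims complete the analysis.

**Claim 1.** *At step 2, $D\subseteq m+\{0,1\}^N$ and no label exceeds $n$.*

*Proof:* This holds initially. Suppose it holds at the start of an iteration. If $d,d'\in D$ have $d_j=m_j$ and $d'_j=m_j+1$, then
$$\kappa_j(d')-\kappa_j(d)\ge(n+1)-(n-1)>0.$$
So the leader of $j$ has $j$th label $m_j$, and $m_j<n$ because the algorithm has not stopped. Hence $p^j+e_j$ also lies in $m+\{0,1\}^N$ and has no label above $n$. Any two members of the new set $D$ therefore differ by at most $1$ in each coordinate, which gives the claim for the new $m$. ∎

**Claim 2.** *In each iteration, every labeling $d$ that receives weight satisfies $\kappa_j(d)>\kappa_j(p^j)$ for all $j$, and some leader leaves $D$.*

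*Proof:* Each key is strictly increasing in every coordinate. So for all $i$ and $j$,
$$\kappa_j(p^i+e_i)>\kappa_j(p^i)\ge\kappa_j(p^j).$$
In particular, no leader receives weight. A labeling attaining the minimum that defines $\varepsilon$ is a leader and gives away all its weight, so it leaves $D$. ∎

**Claim 3.** *There are at most $2n^4$ iterations.*

*Proof:* Charge each iteration to a pair $(j,c)$ such that $p^j$ leaves $D$ and $\kappa_j(p^j)=c$. The labels of $p^j$ are at most $n$ and its $j$th label is less than $n$, so $c$ is an integer with $0\le c<2n^2$. There are thus at most $2n^3$ pairs.

Fix $(j,c)$. By Claim 2, the minimum of $\kappa_j$ over $D$ never decreases, and while it equals $c$ the set $\{d\in D:\kappa_j(d)=c\}$ gains no member. This set has at most $n$ members and loses one whenever $(j,c)$ is charged. So each pair is charged at most $n$ times. ∎

We arrive at the main theorem.

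**Theorem 1.** *For every normalized, monotone, submodular $f$ and every $u>0$, the Label Algorithm finds $\lambda_{\max}$ and a set attaining the minimum in (1). It is strongly polynomial and runs in time $O(n^7+\gamma n^6)$.*

*Proof:* By Claim 3, the algorithm stops after $O(n^4)$ iterations, each costing $O(n^3+\gamma n^2)$. By Claim 1 and Proposition 1, its output is correct.

For rational data we also check the size of the numbers. Each entry of $g(d)$ is computed from $u$ and at most three values of $f$. At step 2 the weights are the unique solution of (2), so by Cramer's rule their size is polynomial, however many iterations have been made. Within an iteration we perform only the update of step 5 and a fixed number of Gaussian eliminations, the pivots of Lemma 3 being one of them. Gaussian elimination on a rational matrix produces only numbers of polynomial size [4]. ∎

## 4 The Parametric Label Algorithm

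The factor $n$ saved in Theorem 1 lets us solve $(P_\lambda)$ by independent runs of the Label Algorithm. The reduction is Fujishige's construction of the lexicographically optimal base [9], and the two applications are those of [8]. We include the proofs.

### 4.1 A chain of tight sets

Set $T_0=\emptyset$ and $\lambda_0=0$. For $r=1,2,\dots$, as long as $T_{r-1}\ne N$, let
$$\lambda_r=\min\Big\{\frac{f(T_{r-1}\cup S)-f(T_{r-1})}{u(S)}:\emptyset\ne S\subseteq N\setminus T_{r-1}\Big\}.\tag{3}$$
Let $S_r$ attain this minimum, and set $T_r=T_{r-1}\cup S_r$. The process ends with $T_s=N$ for some $s\le n$. Put $\lambda_{s+1}=+\infty$, and define $y\in\mathbb R^N$ by $y_j=\lambda_ru_j$ for $j\in S_r$. Then $y\ge0$, and $y(T_r)=f(T_r)$ for every $r$.

**Proposition 2.** *We have $\lambda_0\le\lambda_1\le\dots\le\lambda_s$ and $y\in P(f)$. For $0\le r\le s$ and $\lambda_r\le\lambda\le\lambda_{r+1}$, the coordinatewise minimum $x=\min(y,\lambda u)$ solves $(P_\lambda)$, and*
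$$z(\lambda)=f(T_r)+\lambda u(N\setminus T_r)=\min_{T\subseteq N}\big(f(T)+\lambda u(N\setminus T)\big).\tag{4}$$
*If $\lambda_r<\lambda<\lambda_{r+1}$, then $T_r$ is the only minimizer in (4).*

*Proof:* Clearly $\lambda_1\ge0$. For $1\le r<s$, taking $S=S_r\cup S_{r+1}$ in (3) gives
$$\lambda_ru(S_r\cup S_{r+1})\le f(T_{r+1})-f(T_{r-1})=\lambda_ru(S_r)+\lambda_{r+1}u(S_{r+1}),$$
so $\lambda_r\le\lambda_{r+1}$. For any $T\subseteq N$, (3) and submodularity give
$$y(T\cap S_r)\le f\big(T_{r-1}\cup(T\cap S_r)\big)-f(T_{r-1})\le f(T\cap T_r)-f(T\cap T_{r-1}).$$
Summing over $r$ yields $y(T)\le f(T)$. Hence $y\in P(f)$, and $x$ is feasible for $(P_\lambda)$.

Every feasible $x'$ and every $T$ satisfy $x'(N)\le f(T)+\lambda u(N\setminus T)$. Equality holds for $x$ and $T_r$, because $x=y$ on $T_r$ and $x=\lambda u$ elsewhere. This proves (4) and the optimality of $x$.

Any minimizer $T$ in (4) also gives equality with $x$. So $x=\lambda u$ outside $T$, and $x(T)=f(T)\ge y(T)$, whence $x=y$ on $T$. When $\lambda_r<\lambda<\lambda_{r+1}$, we have $x<\lambda u$ on $T_r$ and $x<y$ outside $T_r$, which forces $T=T_r$. ∎

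### 4.2 The Parametric Label Algorithm

The function $f_r(S)=f(T_{r-1}\cup S)-f(T_{r-1})$ is normalized, monotone and submodular on $N\setminus T_{r-1}$. By (1), problem (3) is the Intersection Problem for $f_r$.

**PARAMETRIC LABEL ALGORITHM**

**Input:** An oracle for $f$ and a direction $u>0$.

**Output:** $\lambda_0,\dots,\lambda_s$ and $T_0,\dots,T_s$.

**step 1.** Set $T_0:=\emptyset$, $\lambda_0:=0$ and $r:=1$.

**step 2.** Run the Label Algorithm on $f_r$ and the restriction of $u$ to $N\setminus T_{r-1}$. Let $\lambda_r$ and $S_r$ be its output, and set $T_r:=T_{r-1}\cup S_r$.

**step 3.** If $T_r=N$, stop. Otherwise increase $r$ by $1$ and go to step 2.

There are at most $n$ runs, so the total time is $O(n^8+\gamma n^7)$. By (4), the intervals $[\lambda_r,\lambda_{r+1}]$ of positive length are exactly the linear pieces of $z$.

### 4.3 Computing the strength

When $f(N)>0$, the *strength* of $P(f)$ with respect to $u$ is
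$$\sigma(f,u)=\min\Big\{\frac{u(T)}{f(N)-f(N\setminus T)}:T\subseteq N,\ f(N\setminus T)<f(N)\Big\}.$$
For a graphic matroid this is the strength of a network, studied by Cunningham [1]. By Proposition 2, every $T\subseteq N$ satisfies
$$f(N)-f(N\setminus T)\le y(N)-y(N\setminus T)=y(T)\le\lambda_su(T),$$
with equality throughout for $T=S_s$. Taking $T=N$ shows that $\lambda_s>0$. Therefore $\sigma(f,u)=1/\lambda_s$.

### 4.4 Minimizing a submodular function

Let $\varphi:2^N\to\mathbb R$ be submodular, and not necessarily normalized or monotone. Put
$$M=\max\Big(0,\ \max_{j\in N}\big(\varphi(N\setminus\{j\})-\varphi(N)\big)\Big),\qquad f(T)=\varphi(T)-\varphi(\emptyset)+M|T|.$$
Then $f$ is normalized and submodular. It is monotone because
$$f(j\mid S)\ge\varphi(N)-\varphi(N\setminus\{j\})+M\ge0.$$
For $u=(1,\dots,1)$ we have
$$f(T)+Mu(N\setminus T)=\varphi(T)-\varphi(\emptyset)+Mn.$$
By (4), any $T_r$ with $\lambda_r\le M\le\lambda_{r+1}$ minimizes $\varphi$. This completes the proof of the second theorem.

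**Theorem 2.** *For every normalized, monotone, submodular $f$ and every $u>0$, one run of the Parametric Label Algorithm solves $(P_\lambda)$ for all $\lambda\ge0$ and, if $f(N)>0$, gives the strength $\sigma(f,u)$. When $f$ and $u$ are built as above from an arbitrary submodular function $\varphi$, the same run gives a minimizer of $\varphi$. The algorithm is strongly polynomial and runs in time $O(n^8+\gamma n^7)$.*

## 5 Conclusion

The Label Algorithm never computes its current position on the half-line, and its analysis never measures progress along it. The three claims use only that $g(0)=0$, that $g(d)$ has coordinate sum zero, and that raising one label increases no other coordinate of $g$. The polymatroid is needed again only in Proposition 1, where a missing label yields a tight set.

Fonlupt and Skoda suggested that their own algorithm might need no more than $n^4$ iterations. Claim 3 gives a bound of this order for the Label Algorithm, but does not settle the question for theirs. Our running times remain above those of [14, 15], since we redo the linear algebra in every iteration and restart after every contraction.
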